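\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Layer-wise Samplers with Sample Size Polynomial in Depth\\
for Nonexpansive Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node-wise samplers for graph neural networks (GNNs), including those that learn
their sampling distribution, expand a number of vertices that is exponential in
the depth. We give a layer-wise sampler that is learned during training, and we
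bound the error of its final output. We consider $L$-layer GNNs with fixed
row-stochastic aggregation, $1$-Lipschitz layer maps of any width, and features
in the unit ball of $\R^d$. An adaptive adversary may replace all layer maps at
every step. On every graph, the expected squared output error, averaged over
steps and target vertices, is at most $\varepsilon^2$. The expected number of
vertices sampled per layer and step, and the expected number of full passes in
the entire run, are both at most
$\mathrm{poly}(L/\varepsilon)\exp(O(w^2/\varepsilon^4))$, where $w\le\sqrt d$
is an average Gaussian width of the input features. This bound does not depend on
the size of the graph, the degrees, the hidden width or the number of steps. The
exponent $w^2/\varepsilon^4$ is optimal up to a constant among samplers that
access the layer maps through evaluations shared by all targets. The proof shows
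that such networks tolerate, at every layer, a perturbation that is small only in
operator norm and does not increase the energy. The guarantees concern the
forward pass. They do not cover gradients or learned attention.
\end{abstract}

\section{Introduction}
Graph neural networks~\cite{kipf,sage} compute the embedding of a vertex by
repeatedly averaging over its neighbors and applying a learned map. With $L$
layers, one embedding depends on a whole $L$-hop neighborhood. Sampling $k$
neighbors of each vertex still leaves up to $k^L$ vertices to process. This is the
``neighbor explosion'' problem.

Liu et al.~\cite{bs} observed that a sampler visits the same graph many times
during training, so it can learn from what it sees. They treat the changing
embeddings as an adversary and run a bandit algorithm at each vertex. Their bound
compares the variance of one aggregation with three times that of the best fixed
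sampling distribution. The computation tree still has size $k^L$, and they leave
a layer-wise version to future work. A layer-wise sampler uses one set of vertices
per layer, so its cost does not compound. The difficulty is its accuracy. The
sampled vertices must stand in for all the others, under parameters that keep
changing, and the error of each layer passes through all later nonlinearities.
It is natural to ask whether learning can make such a sampler accurate on every
graph.

{\bfseries Present work}. We show that it can, for networks with fixed
row-stochastic aggregation, $1$-Lipschitz layers and bounded features. The sample
size is polynomial in the depth and exponential in the dimension of the
\emph{input} features. For each layer the sampler keeps a small subspace of
functions on the vertices. It evaluates the layer at sampled vertices and fits the
result in this subspace. At a few random steps it explores: it evaluates the whole
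layer and adds one direction to the subspace.

The usual analysis of such a method adds up the errors made at the $L$ layers.
That analysis needs subspaces of dimension $\exp(\Omega(L^2))$, even for features
of constant Gaussian width (Section~\ref{sec:lower}). We prove that the errors do
not add up. The sampler may discard a part of the embeddings that is not small, as
long as every single direction of that part is small. The total effect of these
parts on the output is then controlled by the Gaussian width of the input
features. The proof uses a potential built from entropic optimal transport.

Our results, all for the class of networks above, are the following.
(\textbf{1}) Against an adaptive adversary, our sampler has average squared output
error $\varepsilon^2$ with
$\mathrm{poly}(L/\varepsilon)\exp(O(w^2/\varepsilon^4))$ samples per layer and at
most as many full passes in total, all in expectation (Theorem~\ref{thm:main}).
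Here $w\le\sqrt d$. Nothing is assumed about the graph, the speed at which the
parameters move, or the rank of the embeddings. To our knowledge, no earlier
sampler has an end-to-end guarantee in this generality with a sample size that is
polynomial in depth and independent of graph size.
(\textbf{2}) We prove a deterministic stability theorem for perturbations that are
small in operator norm (Theorem~\ref{thm:stable}).
(\textbf{3}) If evaluations of the layer maps are shared by all targets, one layer
already requires $\exp(\Omega(w^2/\varepsilon^4))$ of them
(Theorem~\ref{thm:lower}). In this model, depth therefore changes the worst-case
sample size only polynomially.

\section{Problem Setting}\label{sec:setting}
Consider a directed or undirected graph with vertex set $\V$ of size $N$ and edge
set $\mathcal E$. The aggregation weights $\alpha_{ij}\ge0$ are supported on the
edges and satisfy $\sum_j\alpha_{ij}=1$. We write $|\cdot|$ for the Euclidean norm
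and $(\alpha f)_i=\sum_j\alpha_{ij}f_j$. Vertex $i$ has a feature $x_i\in\R^d$
with $|x_i|\le1$. The network is
\begin{equation}\label{eq:gnn}
h^{(0)}=x,\qquad h_i^{(l)}=\sigma^{(l)}\big((\alpha h^{(l-1)})_i\big),
\qquad l=1,\dots,L,
\end{equation}
where $\sigma^{(l)}:\R^{D_{l-1}}\to\R^{D_l}$ is $1$-Lipschitz (nonexpansive) and
$\sigma^{(l)}(0)=0$. Hence $|h_i^{(l)}|\le1$. An example is
$\sigma^{(l)}(v)=\mathrm{ReLU}(W^{(l)}v)$ with $W^{(l)}$ of spectral norm at most
one. For maps with biases and Lipschitz bounds $\lambda_l$, we subtract the
embeddings of the all-zero input and divide layer $l$ by
$\lambda_1\cdots\lambda_l$. This gives the form~\eqref{eq:gnn}, with output errors
measured in units of $\lambda_1\cdots\lambda_L$.

Let $\mu_L$ be a distribution of target vertices, for example the uniform
distribution on the labeled ones, and put
$\mu_{l-1}(j)=\sum_i\mu_l(i)\alpha_{ij}$. At layer $l$ only the support of $\mu_l$
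matters. For $f,f':\V\to\R^D$ at a layer with distribution $\mu$, define
\[
\langle f,f'\rangle=\sum_i\mu(i)\,f_i\cdot f_i',\qquad
\|f\|^2=\langle f,f\rangle,\qquad
\|f\|_{\op}=\sup_{b:\V\to\R,\ \|b\|\le1}\Big|\sum_i\mu(i)b_if_i\Big|.
\]
These are weighted Frobenius and operator norms of the embedding matrix. We call
$\|f\|^2$ the \emph{energy} of $f$. Jensen's inequality gives
$\|\alpha f\|\le\|f\|$, with the norms taken at layers $l$ and $l-1$.

We measure the features by their \emph{average Gaussian width}
\begin{equation}\label{eq:w}
w=\sup\ \E[x_J\cdot G],
\end{equation}
where the supremum is over all couplings of $J\sim\mu_0$ and $G\sim N(0,I_d)$.
This is Fernique's functional~\cite{vanhandel}. Clearly $w\le\E|G|\le\sqrt d$. If
$\Sigma$ is the covariance of $x_J$, then Cauchy--Schwarz in its eigenbasis gives
$w\le\tr\Sigma^{1/2}$. If the features take $K$ values, the bound on the maximum
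of $K$ Gaussians gives $w\le\sqrt{2\ln K}$.

Training has $T$ steps, and the graph and features stay fixed. At step $t$ an
adversary chooses maps $\sigma_t^{(1)},\dots,\sigma_t^{(L)}$ as above, knowing all
earlier random choices of the sampler. Let $h_t^{(l)}$ be the exact embeddings.
The sampler evaluates the maps at points of its choice and returns an estimate
$\hat h_t^{(L)}$ for all target vertices, possibly in factored form. We study
\begin{equation}\label{eq:regret}
\Reg_T=\sum_{t=1}^T\big\|\hat h_t^{(L)}-h_t^{(L)}\big\|^2 .
\end{equation}
This is regret against the exact forward pass. It includes the bias and the
variance from all layers.

\section{Related Works}
Three lines of work are close to ours.

First, \emph{node-wise samplers}~\cite{sage} have end-to-end guarantees that are
independent of the graph size. Sato et al.~\cite{sato} prove a query bound of
order $\varepsilon^{-2L}$ up to logarithmic factors. Their bound needs no full
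pass and also applies to attention, but it is exponential in $L$. The bandit
samplers of Liu et al.~\cite{bs} and Zhang et al.~\cite{thanos} learn which
neighbors to sample, and their regret bounds concern a single aggregation.
\emph{Layer-wise samplers}~\cite{fastgcn,ladies,labor} share the sampled vertices
within a layer, and BLISS~\cite{bliss} learns the sampling probabilities by a
bandit rule. These methods pass messages along sampled edges. On a graph of
bounded degree, a sample that serves most vertices in this way has size
$\Omega(N)$.

Second, some methods \emph{reconstruct the embeddings that are not sampled}.
Historical embeddings~\cite{vrgcn,gas} are accurate when the parameters move
slowly. VQ-GNN~\cite{vq} uses a learned codebook and bounds the error in terms of
the quantization error. The closest algorithm is TOP~\cite{top}, which writes
out-of-batch embeddings as linear combinations of in-batch ones. Its convergence
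analysis assumes that such a relation holds for all parameters. We make no such
assumption. Regularity lemmas give compression independent of the graph size for
dense graphs~\cite{levie}. A recent result of this kind for dense feedforward
networks has size doubly exponential in the depth~\cite{rjl}.

Third, our \emph{tools} have known sources. Fitting sampled values of a nonlinear
map in a basis of snapshots is the idea of empirical interpolation~\cite{deim},
which has online versions~\cite{adeim}. We sample by leverage
scores~\cite{dmm}. We grow the basis by adaptive column sampling~\cite{drvw}, and
we control the residual in operator norm, as Karnin and Liberty~\cite{kl} do for
online PCA. Our potential uses the dual form of entropic optimal
transport~\cite{pc}. It regularizes Fernique's functional, whose comparison
properties are developed in~\cite{liu,vanhandel}. Lemma~\ref{lem:map} uses the
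interpolation proof of the Sudakov--Fernique inequality~\cite{chatterjee}, and a
related monotonicity of entropy under contractions appears in~\cite{al}. What we
add is the potential~\eqref{eq:potential} for a \emph{pair} of embeddings and the
stability theorem that follows from it.

\section{Layer-wise Samplers as Online Learning Problems}\label{sec:online}
The \textbf{policy} at layer $l$ and step $t$ is a subspace of scalar functions on
$\V$. Let $\Pi_t^{(l)}$ be the orthogonal projection onto it in $L^2(\mu_l)$,
applied to each channel separately. Put $\hat h_t^{(0)}=x$. Given the estimate at
the previous layer, the values that we would like to compute are
\begin{equation}\label{eq:g}
g_{t,i}^{(l)}=\clip\Big(\sigma_t^{(l)}\big((\alpha\hat h_t^{(l-1)})_i\big)\Big),
\qquad \clip(v)=\frac{v}{\max(1,|v|)}.
\end{equation}
The \textbf{action} is to compute them at a sample of vertices and estimate
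$\Pi_t^{(l)}g_t^{(l)}$. The result has the form
\begin{equation}\label{eq:split}
\hat h_t^{(l)}=g_t^{(l)}-e_t^{(l)}+\xi_t^{(l)},\qquad
e_t^{(l)}=g_t^{(l)}-\Pi_t^{(l)}g_t^{(l)},
\end{equation}
where $e_t^{(l)}$ is the \emph{residual} and $\xi_t^{(l)}$ is the sampling noise.

We treat the whole run as one wide network. For $f_1,\dots,f_T:\V\to\R^D$ define
the \emph{stacked} function
\[
\mathbf f=T^{-1/2}(f_1,\dots,f_T):\V\to\R^{TD},\qquad\text{so that}\qquad
\|\mathbf f\|^2=\frac1T\sum_t\|f_t\|^2 .
\]
No small subspace can make $\|\mathbf e^{(l)}\|$ small in general. We therefore
take $\|\mathbf e^{(l)}\|_{\op}$ as the \textbf{loss} of layer $l$. This loss can
be made small for every sequence of networks (Proposition~\ref{prop:residual}).
Section~\ref{sec:regret} shows that a small loss is enough to
control~\eqref{eq:regret}.

{\bfseries Discussions.} The feedback differs from that of~\cite{bs}. We learn
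from rare, expensive observations of a whole layer, as in label efficient
prediction~\cite{cls}. The estimator is also different. It is biased, and it
combines sampled vertices with signed weights whether or not they are neighbors of
the receiving vertex. This is why its sample size need not grow with $N$.

\begin{algorithm}[ht]
\caption{Learned layer-wise sampler.}\label{alg:main}
\begin{algorithmic}[1]
\Require steps $T$, exploration budget $0<r\le T$, integer oversampling factor
$\kappa\ge1$.
\State \textbf{Initialize:} compute $\mu_0,\dots,\mu_L$ and $\alpha x$. Give each
layer an empty basis.
\For{$t=1$ to $T$}
\State Receive $\sigma_t^{(1)},\dots,\sigma_t^{(L)}$.
\For{$l=1$ to $L$}
\State Sample vertices, compute Eq.~\eqref{eq:g} at them, and form
$\hat h_t^{(l)}$ by Eq.~\eqref{eq:est}.
\EndFor
\State Output $\hat h_t^{(L)}$ in factored form.
\State Independently with probability $r/T$, run \textbf{Explore}
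(Appendix~\ref{app:alg}).
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Algorithms}
We now specify the two parts of Algorithm~\ref{alg:main}, the estimator and the
update of the policy. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Estimator}
Fix a step and a layer, and omit their indices. The subspace has an orthonormal
basis of $n$ functions. Let $u_i\in\R^n$ list their values at vertex $i$. We draw
$i_1,\dots,i_{\kappa n}$ independently from $q_i=\mu(i)|u_i|^2/n$ and set
\begin{equation}\label{eq:est}
C=\frac1{\kappa n}\sum_{s=1}^{\kappa n}\frac{\mu(i_s)}{q_{i_s}}\,
g_{i_s}u_{i_s}^{\top},\qquad \hat h_i=Cu_i .
\end{equation}
If $n=0$ we set $\hat h=0$. Only the matrix $C$ is computed. We store $\alpha u$
together with $u$, so the next layer obtains
$(\alpha\hat h)_i=C(\alpha u)_i$ without visiting any neighbor of $i$.

\begin{proposition}\label{prop:est}
Condition on everything before the vertices of layer $l$ at step $t$ are drawn.
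Then $\E\xi_t^{(l)}=0$ and $\E\|\xi_t^{(l)}\|^2\le1/\kappa$.
\end{proposition}

\subsection{Exploration}
An exploration computes the residual $e$ of each layer at all vertices. Write
$e^c$ for its $c$-th channel. If $e\ne0$, we choose one channel with probability
$\|e^c\|^2/\|e\|^2$ and append $e^c/\|e^c\|$ to the basis of that layer.

\begin{proposition}\label{prop:residual}
For every adaptive adversary and every layer,
$\E\|\mathbf e^{(l)}\|_{\op}\le(2/r)^{1/4}$.
\end{proposition}

\subsection{Cost}
Let $n$ now denote the number of explorations in the run, so $\E n=r$, and let
$D=\max_lD_l$. Every basis has at most $n$ functions. A step uses at most
$\kappa n$ evaluations of each layer map and $O(L\kappa n(n+d)D)$ further
operations. Reading the output at one target costs $O(nD)$. None of these costs
involves the graph. An exploration is one full pass, with at most $LN$ evaluations
and $O(L|\mathcal E|+LN(n+d)D)$ further operations. Initialization costs
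$O((L+d)|\mathcal E|)$, and the persistent state has $O(N(Ln+L+d))$ numbers. When
$T\ge N$, explorations add at most $r$ evaluations per layer and step on average.

\section{Regret Analysis}\label{sec:regret}
Our main result bounds the regret with no assumption beyond those of
Section~\ref{sec:setting}.

\begin{theorem}\label{thm:main}
Let the aggregation be row-stochastic, and let the features lie in the unit ball
and have average Gaussian width at most $w>0$. For every adaptively chosen
sequence of nonexpansive networks~\eqref{eq:gnn} and every $\beta>0$,
Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\frac{\E\,\Reg_T}{T}\le\frac{8w}{\beta}
+4L\exp(4\beta^2)\Big(\frac2r\Big)^{1/4}+\frac{6L}{\sqrt\kappa}.
\end{equation}
In particular, for $\varepsilon\in(0,1]$ set
\[
\beta=\frac{24w}{\varepsilon^2},\qquad
r=2\Big(\frac{12L}{\varepsilon^2}\Big)^4\exp(16\beta^2),\qquad
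\kappa=\Big\lceil\Big(\frac{18L}{\varepsilon^2}\Big)^2\Big\rceil .
\]
Then $\E\,\Reg_T\le\varepsilon^2T$ for every $T\ge r$. In expectation, the run
makes $r$ full passes and samples at most
$\kappa r=O(L^6\varepsilon^{-12})\exp(O(w^2/\varepsilon^4))$ vertices per layer
and step.
\end{theorem}

A run with $T<r$ can use an exact pass at every step within the same budget. The
adversary may be any optimizer that is trained on the outputs of the sampler. So
for a loss that is $1$-Lipschitz in the embedding, the sampled and exact training
losses differ by at most $\varepsilon$ on average over the run, in expectation.

Theorem~\ref{thm:main} follows by applying the next result to the stacked network.

\begin{theorem}\label{thm:stable}
Let $\sigma^{(1)},\dots,\sigma^{(L)}$ be $1$-Lipschitz maps with values in the
unit ball, and let $h^{(l)}$ be given by Eq.~\eqref{eq:gnn}. For arbitrary
functions $e^{(l)}$ and $\xi^{(l)}$ define
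\[
y^{(0)}=x,\qquad g_i^{(l)}=\sigma^{(l)}\big((\alpha y^{(l-1)})_i\big),\qquad
y^{(l)}=g^{(l)}-e^{(l)}+\xi^{(l)}.
\]
Then for every $\beta>0$,
\[
\|y^{(L)}-h^{(L)}\|^2\le\frac{8w}{\beta}+\sum_{l=1}^L\Big[
4\exp(4\beta^2)\|e^{(l)}\|_{\op}+4\|\xi^{(l)}\|
+2\big(\|y^{(l)}\|^2-\|g^{(l)}\|^2\big)\Big].
\]
\end{theorem}

The energies $\|e^{(l)}\|^2$ are not charged, and the term $8w/\beta$ appears only
once. The proof tracks the potential
\begin{equation}\label{eq:potential}
\Lambda(h,y)=\|h-y\|^2+\frac8{\beta^2}\,\Psi\Big(\frac{h+y}2\Big),
\end{equation}
where, for $a:\V\to\R^D$ and $G\sim N(0,I_D)$,
\begin{equation}\label{eq:psi}
\Psi(a)=\min_{\psi:\V\to\R}F(a,\psi),\qquad
F(a,\psi)=\sum_i\mu(i)\psi_i+\E\ln\sum_i\mu(i)\exp(\beta\,a_i\cdot G-\psi_i).
\end{equation}
Informally, the second term of $\Lambda$ is the energy of the part of $h+y$ that
is spread over very many directions. On that part, the cross terms of $\|h-y\|^2$
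and $\|h+y\|^2$ cancel, so deleting it from $y$ does not raise $\Lambda$. The
potential starts below $8w/\beta$, and neither aggregation nor a nonexpansive map
can increase it.

The worst-case sample size in Theorem~\ref{thm:main} is very large unless $w$ is
small. When the exact embeddings are close to low rank, the same algorithm has a
bound with no exponential factor. Let $\tau_k^{(l)}$ be the least value of
$\|\mathbf h^{(l)}-\Pi\mathbf h^{(l)}\|^2$ over orthogonal projections $\Pi$ of
$L^2(\mu_l)$ with rank at most $k$. This is the error of the best fixed subspace in
hindsight.

\begin{proposition}\label{prop:lowrank}
In the setting of Section~\ref{sec:setting}, for every $k$,
\[
\frac{\E\,\Reg_T}{T}\le\sum_{l=1}^L\E\,\tau_k^{(l)}
+2L\sqrt k\,\Big(\frac2r\Big)^{1/4}+\frac L\kappa .
\]
\end{proposition}

\section{Sample Size Analysis}\label{sec:lower}
We now show that the exponent in Theorem~\ref{thm:main} is needed. Call a sampler
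\emph{shared} if it accesses the maps of a step only by evaluating them at points,
and then returns an estimate for all targets. It may know the graph and features,
choose the points adaptively, and use unlimited computation.
Algorithm~\ref{alg:main} is shared.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1/4$, let $K\ge\varepsilon^{-2}$ be an integer, and let
$L,T\ge1$. There is an instance with $d=\lceil16\ln K\rceil$ and
$w\le48\varepsilon^2\sqrt{\ln K}$, and a random sequence of nonexpansive networks
independent of the sampler, with the following property. Every shared sampler with
$\E\,\Reg_T\le\varepsilon^2T$ makes more than $K/2$ evaluations per step on
average, in expectation.
\end{theorem}

So for features of width at most $w$, a shared sampler needs
$\exp(\Omega(w^2/\varepsilon^4))$ evaluations in the worst case, once
$w^2/\varepsilon^4$ exceeds a sufficiently large constant multiple of
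$\ln(1/\varepsilon)$. In terms of $d$, the theorem gives $\exp(\Omega(d))$, which
matches Theorem~\ref{thm:main} for fixed $\varepsilon$. It does not apply to
samplers that make new evaluations for each target.

A similar instance shows that Proposition~\ref{prop:lowrank} does not imply
Theorem~\ref{thm:main}. Take identity maps and $\alpha=I$. Give $K$ vertices
one-hot features and equal masses summing to $4/L$, and give the remaining vertex
the feature $0$. For large $L$ and $K=\lfloor\exp(L^2/144)\rfloor$,
Eq.~\eqref{eq:wbound} below gives $w\le1$. But
$\sum_l\tau_k^{(l)}=4(1-k/K)\ge2$ for all $k\le K/2$.

\section{Conclusions}
For nonexpansive GNNs with fixed row-stochastic aggregation and bounded features,
a sampler that learns during training can approximate the forward pass with a
sample size that is polynomial in the depth and independent of the graph. The
exponential dependence moves from the depth to the Gaussian width of the input
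features and the accuracy, where shared samplers cannot avoid it. The results are
theoretical, and we have not optimized the constants or the power of $L$. It
remains open whether similar bounds hold for gradients or for learned attention,
and whether the sample size of an online sampler can be independent of $L$.

\appendix
\section{Algorithms}\label{app:alg}
\begin{algorithm}[H]
\caption{Explore, at the end of step $t$.}
\begin{algorithmic}[1]
\For{$l=1$ to $L$}
\State Compute $g_t^{(l)}$ at all vertices by Eq.~\eqref{eq:g}, from the estimate
$\hat h_t^{(l-1)}$ of this step.
\State Set $e_t^{(l)}=g_t^{(l)}-\Pi_t^{(l)}g_t^{(l)}$.
\EndFor
\For{each layer $l$ with $e=e_t^{(l)}\ne0$}
\State Draw a channel $c$ with probability $\|e^c\|^2/\|e\|^2$.
\State Append $e^c/\|e^c\|$ to the basis and store its image under $\alpha$.
\State Rebuild the alias table for sampling from $q$.
\EndFor
\end{algorithmic}
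\end{algorithm}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Orthonormality gives $\sum_iq_i=1$. If $q_i=0$ then $\mu(i)u_i=0$. Hence
$\E C=\sum_i\mu(i)g_iu_i^\top$, which is the coefficient matrix of $\Pi g$. So
$\xi_i=(C-\E C)u_i$ has mean zero, and $\|\xi\|$ is the Frobenius norm of
$C-\E C$. By independence of the samples,
\[
\E\|\xi\|^2\le\frac1{\kappa n}\sum_{i:q_i>0}\frac{\mu(i)^2|g_i|^2|u_i|^2}{q_i}
\le\frac{\|g\|^2}{\kappa}\le\frac1\kappa .
\]
If $n=0$ then $\xi=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
Omit the layer index. Define positive semidefinite operators on $L^2(\mu)$ by
\[
R_tb=\sum_c\langle e_t^c,b\rangle e_t^c,\qquad M_t=\sum_{s\le t}R_s .
\]
Then $\tr R_t=\|e_t\|^2\le\|g_t\|^2\le1$, and $\|\mathbf e\|_{\op}^2$ is the
largest eigenvalue of $M_T/T$. Let $\Phi_t=\tr((I-\Pi_{t+1})M_t)\ge0$, with
$\Phi_0=0$.

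Before the exploration coin of step $t$ is tossed, we have
$\tr((I-\Pi_t)M_t)\le\Phi_{t-1}+1$. Each channel of $e_t$ is orthogonal to the
current subspace. Appending $e_t^c/\|e_t^c\|$ therefore lowers this trace by
$\langle e_t^c,M_te_t^c\rangle/\|e_t^c\|^2$. Condition on everything before the
coin, which determines $e_t$ and $M_t$. If $e_t\neq0$, the expected decrease is
\[
\frac rT\sum_c\frac{\langle e_t^c,M_te_t^c\rangle}{\|e_t\|^2}
\ge\frac rT\tr(M_tR_t).
\]
If $e_t=0$, both the decrease and $\tr(M_tR_t)$ vanish. Summing over $t$ and using
$\Phi_T\ge0$ gives $\sum_t\E\tr(M_tR_t)\le T^2/r$. Moreover,
\[
\tr M_t^2-\tr M_{t-1}^2=2\tr(M_tR_t)-\tr R_t^2\le2\tr(M_tR_t).
\]
Hence $\E\|\mathbf e\|_{\op}^4\le\E\tr M_T^2/T^2\le2/r$, and Jensen's inequality
finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowrank}]
Fix a layer and omit its index. The exact embedding $h_t$ is determined before the
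samples of step $t$ are drawn. By Proposition~\ref{prop:est},
\[
\E\|\hat{\mathbf h}-\mathbf h\|^2
\le\E\|\mathbf g-\mathbf e-\mathbf h\|^2+1/\kappa .
\]
Since $\langle g_t,e_t\rangle=\|e_t\|^2$ for each $t$,
\[
\|\mathbf g-\mathbf e-\mathbf h\|^2
=\|\mathbf g-\mathbf h\|^2+2\langle\mathbf h,\mathbf e\rangle-\|\mathbf e\|^2 .
\]
Let $\Pi$ attain $\tau_k$. The function $\Pi\mathbf h$ has rank at most $k$ and
norm at most one, so its nuclear norm is at most $\sqrt k$. Thus
$\langle\Pi\mathbf h,\mathbf e\rangle\le\sqrt k\,\|\mathbf e\|_{\op}$. Also
$2\langle\mathbf h-\Pi\mathbf h,\mathbf e\rangle-\|\mathbf e\|^2\le\tau_k$.
Finally, $\clip$ is nonexpansive and fixes the exact embeddings, so
$\|\mathbf g^{(l)}-\mathbf h^{(l)}\|
\le\|\hat{\mathbf h}^{(l-1)}-\mathbf h^{(l-1)}\|$.
Sum over the layers and apply Proposition~\ref{prop:residual}.
\end{proof}

For Theorem~\ref{thm:stable} we need four lemmas about $\Psi$. They use the
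following standard facts.
\begin{itemize}
\item[(F1)] \emph{Gaussian interpolation} (see~\cite{chatterjee}). Let $X,X'$ be
independent centered Gaussian vectors with covariances $S,S'$. If $f$ is smooth
with bounded first and second derivatives, and $X_s=\sqrt{1-s}\,X+\sqrt s\,X'$,
then for $0<s<1$,
$\frac{d}{ds}\E f(X_s)=\frac12\sum_{i,j}(S'_{ij}-S_{ij})\E\,\partial_i\partial_jf(X_s)$.
\item[(F2)] \emph{Pr\'ekopa's theorem}~\cite{prekopa}. If $f(v,\gamma)$ is
log-concave, then $v\mapsto\int f(v,\gamma)\,d\gamma$ is log-concave.
\item[(F3)] \emph{Gaussian concentration}~\cite[Theorem~5.5]{blm}. If $f$ is
$B$-Lipschitz and $G$ is standard Gaussian, then
$\E\exp(\lambda(f(G)-\E f(G)))\le\exp(\lambda^2B^2/2)$ for all real $\lambda$.
\end{itemize}
All sums below run over the support of $\mu$. We write $\Psi_\mu$ and
$\Lambda_\mu$ when the distribution matters.

\begin{lemma}\label{lem:basic}
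The minimum in Eq.~\eqref{eq:psi} is attained. For a minimizer $\psi$, define
\begin{gather*}
\varphi(\gamma)=\ln\sum_i\mu(i)\exp(\beta\,a_i\cdot\gamma-\psi_i),\qquad
\pi_i(\gamma)=\exp\big(\beta\,a_i\cdot\gamma-\psi_i-\varphi(\gamma)\big),\\
\chi(v)=\ln\E\exp\big(\beta\,v\cdot G-\varphi(G)\big).
\end{gather*}
Then $\varphi$ and $\chi$ are convex, and the following hold.
\begin{itemize}
\item[(a)] $\sum_i\mu(i)\pi_i(\gamma)=1$ for all $\gamma$, and $\E\pi_i(G)=1$ for
all $i$.
\item[(b)] $0\le\Psi_\mu(a)\le\beta\sup\E[a_J\cdot G]$, where the supremum is over
couplings of $J\sim\mu$ and $G$.
\item[(c)] For every distribution $\nu$ on $\V$ and every $b:\V\to\R^D$,
\[
\Psi_\nu(b)-\Psi_\mu(a)\le\sum_i\nu(i)\chi(b_i)-\sum_i\mu(i)\chi(a_i).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Adding a constant to $\psi$ does not change $F$, so we may assume
$\sum_i\mu(i)\psi_i=0$. Keeping one term inside the logarithm gives
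$F(a,\psi)\ge\ln\mu(i)-\psi_i$ for each $i$. So $F$ tends to infinity with $\psi$
on this hyperplane, and the minimum is attained. The function $\varphi$ is
Lipschitz, so $\chi$ is finite. Both are logarithms of Laplace transforms and
hence convex.

(a) The first identity is the definition of $\varphi$. The second is the
optimality condition $0=\partial F/\partial\psi_i=\mu(i)(1-\E\pi_i(G))$.

(b) Concavity of the logarithm gives
$\varphi(\gamma)\ge\sum_i\mu(i)(\beta\,a_i\cdot\gamma-\psi_i)$, so $\Psi\ge0$. By
(a), $\pi$ is the density of a coupling $(J,G)$ with respect to the product law.
Its relative entropy is
$0\le\E\ln\pi_J(G)=\beta\,\E[a_J\cdot G]-\Psi_\mu(a)$.

(c) By (a), $\chi(a_i)=\psi_i$. Hence
$\Psi_\mu(a)=\sum_i\mu(i)\chi(a_i)+\E\varphi(G)$. Using the values $\chi(b_i)$ as
the argument $\psi$ in the definition of $\Psi_\nu(b)$ gives
\[
\Psi_\nu(b)\le\sum_i\nu(i)\chi(b_i)+\E\varphi(G)
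+\E\ln\sum_i\nu(i)\exp\big(\beta\,b_i\cdot G-\chi(b_i)-\varphi(G)\big).
\]
The sum inside the last logarithm has mean one, so the last term is at most zero.
\end{proof}

\begin{lemma}[Aggregation]\label{lem:agg}
For all $h,y:\V\to\R^D$ we have
$\Lambda_{\mu_l}(\alpha h,\alpha y)\le\Lambda_{\mu_{l-1}}(h,y)$.
\end{lemma}
\begin{proof}
We already know that $\|\alpha(h-y)\|\le\|h-y\|$. Let $a=(h+y)/2$, and let $\chi$
belong to $(a,\mu_{l-1})$. By convexity,
\[
\sum_i\mu_l(i)\chi((\alpha a)_i)\le\sum_{i,j}\mu_l(i)\alpha_{ij}\chi(a_j)
=\sum_j\mu_{l-1}(j)\chi(a_j).
\]
Lemma~\ref{lem:basic}(c) gives $\Psi_{\mu_l}(\alpha a)\le\Psi_{\mu_{l-1}}(a)$.
\end{proof}

\begin{lemma}[Layer maps]\label{lem:map}
Let $h,y:\V\to\R^D$, let $\sigma:\R^D\to\R^{D'}$ be $1$-Lipschitz, and put
$h'_i=\sigma(h_i)$ and $y'_i=\sigma(y_i)$. Then $\Lambda(h',y')\le\Lambda(h,y)$.
\end{lemma}
\begin{proof}
Put $a=(h+y)/2$, $a'=(h'+y')/2$ and $c_i=|h_i-y_i|^2-|h_i'-y_i'|^2$. Expanding the
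squares shows that
\[
4|a_i-a_j|^2=|h_i-h_j|^2+|y_i-y_j|^2+|h_i-y_j|^2+|h_j-y_i|^2
-|h_i-y_i|^2-|h_j-y_j|^2 .
\]
The same identity holds with primes, and $\sigma$ does not increase any of the
first four terms. Therefore
\begin{equation}\label{eq:four}
\Delta_{ij}:=|a_i'-a_j'|^2-|a_i-a_j|^2\le\frac{c_i+c_j}4 .
\end{equation}

For $s\in[0,1]$ let $a^s=(\sqrt{1-s}\,a,\sqrt s\,a')$, with values in $\R^{D+D'}$,
and let $f(s)=\Psi(a^s)$. Then $f(0)=\Psi(a)$ and $f(1)=\Psi(a')$. For fixed
$\psi$, let $p$ be the random probability vector with
$p_i\propto\mu(i)\exp(\beta\,a_i^s\cdot G-\psi_i)$. The Hessian of the
log-sum-exp function has entries $p_i1_{i=j}-p_ip_j$. So (F1) and $\sum_jp_j=1$
give, for $0<s<1$,
\[
\frac{\partial}{\partial s}F(a^s,\psi)
=\frac{\beta^2}2\sum_{i,j}(a_i'\cdot a_j'-a_i\cdot a_j)\,\E[p_i1_{i=j}-p_ip_j]
=\frac{\beta^2}4\sum_{i,j}\Delta_{ij}\,\E[p_ip_j].
\]
This is bounded uniformly in $s$ and $\psi$, and $F(a^s,\psi)$ is continuous on
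$[0,1]$. Hence $f$ is Lipschitz.

Let $s\in(0,1)$ be a point where $f$ is differentiable, and let $\psi$ be a
minimizer for $a^s$. The function $s'\mapsto F(a^{s'},\psi)-f(s')$ is nonnegative
and vanishes at $s$. So $f'(s)$ equals the derivative above. For this $\psi$,
Lemma~\ref{lem:basic}(a) gives $\sum_j\E[p_ip_j]=\E p_i=\mu(i)$. By
Eq.~\eqref{eq:four},
\[
f'(s)\le\frac{\beta^2}{16}\sum_{i,j}(c_i+c_j)\,\E[p_ip_j]
=\frac{\beta^2}8\sum_i\mu(i)c_i .
\]
Integrating over $[0,1]$ yields
$\frac8{\beta^2}(\Psi(a')-\Psi(a))\le\|h-y\|^2-\|h'-y'\|^2$, which is the claim.
\end{proof}

\begin{lemma}[Perturbation]\label{lem:perturb}
Suppose that $|h_i|\le1$ and $|g_i|\le1$ for all $i$, and let $y=g-e+\xi$. Then
\[
\Lambda(h,y)-\Lambda(h,g)\le4\exp(4\beta^2)\|e\|_{\op}+4\|\xi\|
+2\big(\|y\|^2-\|g\|^2\big).
\]
\end{lemma}
\begin{proof}
Let $a=(h+g)/2$ and $b=(h+y)/2$. Let $\varphi,\pi,\chi$ belong to $a$, and define
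\[
\zeta(\gamma)=\frac{\nabla\varphi(\gamma)}\beta=\sum_j\mu(j)\pi_j(\gamma)a_j,
\qquad z_i=\E[\pi_i(G)\zeta(G)].
\]
By Lemma~\ref{lem:basic}(a), both are averages of the vectors $a_j$. So
$|\zeta(\gamma)|\le1$ and $|z_i|\le1$.

Shifting the Gaussian variable gives
\[
\chi(v)-\frac{\beta^2}2|v|^2=\ln\E\exp\big(-\varphi(G+\beta v)\big).
\]
Since $\varphi$ is convex, the right side is concave in $v$ by (F2). Its gradient
at $v=a_i$ is
\[
-\beta\,\frac{\E[\nabla\varphi(G+\beta a_i)\exp(-\varphi(G+\beta a_i))]}
{\E\exp(-\varphi(G+\beta a_i))}
=-\beta\,\E[\pi_i(G)\nabla\varphi(G)]=-\beta^2z_i,
\]
where the first equality undoes the shift. By concavity,
\[
\chi(b_i)-\chi(a_i)\le\frac{\beta^2}2\big(|b_i|^2-|a_i|^2\big)
-\beta^2z_i\cdot(b_i-a_i).
\]
Together with Lemma~\ref{lem:basic}(c), this gives
\[
\frac8{\beta^2}\big(\Psi(b)-\Psi(a)\big)
\le\|h+y\|^2-\|h+g\|^2+4\langle z,g-y\rangle .
\]
Add $\|h-y\|^2-\|h-g\|^2$ to both sides. By the parallelogram law,
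\begin{equation}\label{eq:step}
\Lambda(h,y)-\Lambda(h,g)\le2\big(\|y\|^2-\|g\|^2\big)+4\langle z,e-\xi\rangle .
\end{equation}

We have $|\langle z,\xi\rangle|\le\|\xi\|$. For the other term, the definition of
the operator norm and Jensen's inequality give
\[
\langle z,e\rangle=\E\Big[\zeta(G)\cdot\sum_i\mu(i)\pi_i(G)e_i\Big]
\le\|e\|_{\op}\Big(\sum_i\mu(i)\,\E[\pi_i(G)^2]\Big)^{1/2}.
\]
The function $\ln\pi_i$ has gradient $\beta(a_i-\zeta)$, so it is
$2\beta$-Lipschitz. Also $\E\ln\pi_i(G)\le\ln\E\pi_i(G)=0$. By (F3) with
$\lambda=2$, we get $\E[\pi_i(G)^2]\le\exp(8\beta^2)$. Hence
$\langle z,e\rangle\le\exp(4\beta^2)\|e\|_{\op}$, and Eq.~\eqref{eq:step} gives
the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Lemma~\ref{lem:basic}(b), $\Lambda_{\mu_0}(x,x)\le8w/\beta$.
Lemmas~\ref{lem:agg} and~\ref{lem:map} give
\[
\Lambda_{\mu_l}(h^{(l)},g^{(l)})
\le\Lambda_{\mu_l}(\alpha h^{(l-1)},\alpha y^{(l-1)})
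\le\Lambda_{\mu_{l-1}}(h^{(l-1)},y^{(l-1)}).
\]
Both $h^{(l)}$ and $g^{(l)}$ take values in the unit ball. So
Lemma~\ref{lem:perturb} bounds the increase from
$\Lambda_{\mu_l}(h^{(l)},g^{(l)})$ to $\Lambda_{\mu_l}(h^{(l)},y^{(l)})$ by the
$l$-th term of the claimed sum. Add these bounds over $l$. Since $\Psi\ge0$, the
final value of $\Lambda$ is at least $\|h^{(L)}-y^{(L)}\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outcome of the whole run. Define the stacked map of layer $l$ by
\[
T^{-1/2}(v_1,\dots,v_T)\ \longmapsto\
T^{-1/2}\big(\clip\sigma_1^{(l)}(v_1),\dots,\clip\sigma_T^{(l)}(v_T)\big).
\]
It is $1$-Lipschitz and takes values in the unit ball. It sends
$\alpha\mathbf h^{(l-1)}$ to $\mathbf h^{(l)}$, because clipping fixes the exact
embeddings. It sends $\alpha\hat{\mathbf h}^{(l-1)}$ to $\mathbf g^{(l)}$ by
Eq.~\eqref{eq:g}. The stacked feature of vertex $i$ is $Ux_i$, where
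$Uv=T^{-1/2}(v,\dots,v)$ is a linear isometry. Since
$Ux_i\cdot G=x_i\cdot U^\top G$ and $U^\top G$ is standard Gaussian, the stacked
features have average Gaussian width at most $w$.

Theorem~\ref{thm:stable} is deterministic, so it applies to this outcome however
the maps were chosen. With Eq.~\eqref{eq:split}, it gives
\[
\frac{\Reg_T}T\le\frac{8w}\beta+\sum_{l=1}^L\Big[
4\exp(4\beta^2)\|\mathbf e^{(l)}\|_{\op}+4\|\boldsymbol\xi^{(l)}\|
+2\big(\|\hat{\mathbf h}^{(l)}\|^2-\|\mathbf g^{(l)}\|^2\big)\Big].
\]
Now take expectations. Proposition~\ref{prop:residual} bounds the first term in the
bracket. Proposition~\ref{prop:est} gives
$\E\|\boldsymbol\xi^{(l)}\|\le\kappa^{-1/2}$ and
\[
\E\|\hat h_t^{(l)}\|^2=\E\|\Pi_t^{(l)}g_t^{(l)}\|^2+\E\|\xi_t^{(l)}\|^2
\le\E\|g_t^{(l)}\|^2+1/\kappa .
\]
Since $4\kappa^{-1/2}+2\kappa^{-1}\le6\kappa^{-1/2}$, we obtain
Eq.~\eqref{eq:main}. With the stated parameters, each of its three terms is at most
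$\varepsilon^2/3$. The number of explorations has mean $r$, and each exploration
adds at most one function to each basis. So the expected sample size of a layer at
any step is at most $\kappa r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=16\varepsilon^2\le1$. The vertices are $0,1,\dots,K$, and $\alpha=I$. Vertex
$0$ has mass $1-p$ and feature $0$. Every other vertex has mass $p/K$. Their
features are unit vectors in $\R^d$ at pairwise distance at least one. Such vectors
exist: two independent uniform points of $\{\pm d^{-1/2}\}^d$ have inner product
above $1/2$ with probability at most $\exp(-d/8)\le K^{-2}$, by Hoeffding's
inequality, and there are fewer than $K^2$ pairs.

Let $\theta=\sqrt{2\ln(K/p)}$. For any unit vectors $x_1,\dots,x_K$ and any
coupling,
\begin{equation}\label{eq:wbound}
\E[x_J\cdot G]\le p\theta+\sum_{i=1}^K\E(x_i\cdot G-\theta)_+
\le p\theta+K\exp(-\theta^2/2)=p(\theta+1)\le3p\sqrt{\ln K}.
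\end{equation}
The last step uses $K\ge\max(3,1/p)$. This is the stated bound on $w$.

At step $t$ draw independent uniform signs $s_{t,1},\dots,s_{t,K}$, and let
\[
\sigma_t^{(1)}(v)=\sum_{i=1}^Ks_{t,i}\big(\tfrac12-|v-x_i|\big)_+ .
\]
The summands are $1$-Lipschitz and are nonzero only on disjoint open balls that do
not contain the origin. So $\sigma_t^{(1)}$ is $1$-Lipschitz and vanishes at $0$.
Let all later maps be the identity on $\R$. The exact output at vertex $i\ge1$ is
$s_{t,i}/2$.

An evaluation reveals at most one sign, and the evaluation point determines which
one. Given everything the sampler has seen, the signs not yet revealed are still
uniform. Each of them contributes at least $p/(4K)$ to the expected squared error.
If $m_t$ is the expected number of evaluations at step $t$, then
\[
\E\,\Reg_T\ge\sum_{t=1}^T\frac p{4K}(K-m_t).
\]
If the average of the $m_t$ is at most $K/2$, the right side is at least
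$pT/8=2\varepsilon^2T$. This contradicts $\E\,\Reg_T\le\varepsilon^2T$.
\end{proof}

\end{document}
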